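# Minimizing Time in Benchmark-Relative Drawdown under Small Transaction Costs and Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor minimizes the expected discounted time during which her drawdown relative to a non-replicable benchmark exceeds a threshold. In the frictionless solution of Sekine and Wunsch, the optimal portfolio may jump at the threshold, may lie on the boundary of the constraint set, and need not be unique. We add proportional transaction costs of size $\varepsilon$ and prove that the value is $U+\sqrt\varepsilon\,\Phi+o(\sqrt\varepsilon)$, where $U$ is the frictionless value. The number of assets and the norm defining the costs are arbitrary. The constraint set is compact and convex with nonempty interior. If the Hamiltonian is not strictly convex above the threshold, we assume that this set is a polytope and that there are finitely many optimal recovery portfolios. The coefficient $\Phi$ is the sum of a local-time term and a constraint term. Each is determined by a Brownian control problem, which we solve in closed form in special cases. We also identify the recovery portfolios that small costs select.

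## 1 Introduction

A manager who is judged against a benchmark cares about how long underperformance lasts. Occupation-time criteria express this concern. They were studied for wealth by Bayraktar and Young [BY10], and for drawdowns by Angoshtari, Bayraktar, and Young [ABY15] and Brinker [Bri21]. Sekine and Wunsch [SW26] treat drawdowns relative to a non-replicable benchmark under convex constraints. Their optimal portfolio follows a projection rule below the critical level and switches to a recovery portfolio above it. The revised version of their paper proves that the closed-loop equation is strongly well posed despite this switch.

A diffusion that reaches a level crosses it infinitely often. A rule that switches there requires infinitely many trades of a fixed size, so it cannot be followed under any proportional cost. We ask how much additional time in drawdown a small cost $\varepsilon$ forces on the investor.

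In utility maximization, the usual loss is of order $\varepsilon^{2/3}$; see Shreve and Soner [SS94], Janeček and Shreve [JS04], and the explanation of Rogers [Rog04]. Soner and Touzi [ST13] and Possamaï, Soner, and Touzi [PST15] derive this expansion when the frictionless solution is smooth. Cai, Rosenbaum, and Tankov [CRT17] obtain lower bounds for tracking an Itô process, and Autran [Aut26] considers a fractional Brownian target. The closest earlier result is due to Liu and Muhle-Karbe [LMK13]. They find a loss of order $\sqrt\varepsilon$ for one risky asset whose constant frictionless weight sits at a binding upper bound.

These results do not cover the drawdown problem. Its value function is not twice differentiable. Its target portfolio is in general a discontinuous function of a state that the investor controls and that the costs themselves increase. Above the threshold, its Hamiltonian can be concave in the portfolio.

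We obtain four results. They assume a compact convex constraint set with nonempty interior. When the Hamiltonian is not strictly convex above the threshold, they also assume that this set is a polytope and that there are finitely many recovery portfolios.

First, we determine the exact coefficient of $\sqrt\varepsilon$ in the value function, with matching upper and lower bounds over all admissible strategies. Second, we show that an unavoidable jump at the threshold contributes a strictly positive local-time term, even if no constraint binds. We compute this term explicitly when costs are proportional to traded volatility, the constraint is slack at the threshold, and the active exposure at most quadruples there. Third, we determine the contribution of the constraint in any dimension, including at corners, which extends the one-asset effect of [LMK13]. Fourth, we give a criterion by which small costs choose among recovery portfolios that are tied without costs.

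The reduction to local Brownian problems follows the approach of [ST13, CRT17]. The explicit solution at the threshold uses the slicing of a singular control into two-state switching problems, as in Guo and Tomecek [GT08].

Section 2 describes the model. Section 3 states the problem and introduces two auxiliary problems. Section 4 contains the results and Section 5 three examples. The proofs are in the appendices.

## 2 Model Setup

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions.

### 2.1 Financial Market and Benchmark

There is a riskless rate $r_f$. The $n\le d$ risky assets and the benchmark follow
$$
dS_t=\operatorname{diag}(S_t)(\sigma\,dW_t+\mu\,dt),\qquad dB_t=B_t(\sigma_B^\top dW_t+\mu_B\,dt),
$$
with $\sigma\sigma^\top>0$. Put $\lambda:=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r_f\mathbf 1)$, $p:=r_f-\mu_B+\sigma_B^\top\lambda$ and $q:=\lambda-\sigma_B$. A vector of weights $\pi$ has relative volatility and relative log-growth rate
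$$
a(\pi):=\sigma^\top\pi-\sigma_B,\qquad b(\pi):=p+q^\top a(\pi)-\tfrac12|a(\pi)|^2 .
$$
The weights must stay in a set $K\subset\mathbb R^n$.

**Assumption 2.1.** The set $K$ is compact and convex with nonempty interior, and $\sigma_B\notin\sigma^\top K$.

In particular, $|a|$ is bounded away from zero on $K$. We fix a closed Euclidean ball $\mathbb B(\pi_\circ,\varrho)\subset K$.

### 2.2 Trading with Proportional Costs

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Total variation $\operatorname{Var}$ and the diameter of $K$ refer to $\|\cdot\|$. An investor with wealth $\mathcal W$ who buys the amounts $\mathcal W\xi$ pays $\varepsilon\mathcal W\|\xi\|$ from the riskless account. A weighted $\ell^1$ norm gives asset-specific bid–ask spreads.

For a cumulative trade process $\xi$ of finite variation, wealth satisfies
$$
d\mathcal W_t=\mathcal W_{t-}\{\pi_t^\top\sigma\,dW_t+(r_f+\pi_t^\top\sigma\lambda)\,dt-\varepsilon\|d\xi_t\|\}.
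$$
By Itô's formula, the weights satisfy
$$
d\pi_t=\Sigma(\pi_t)\,dW_t+m(\pi_t)\,dt+d\eta_t,\qquad d\eta_t=d\xi_t+\varepsilon\pi_t\|d\xi_t\|, \tag{2.1}
$$
where $\Sigma(\pi):=(\operatorname{diag}\pi-\pi\pi^\top)\sigma$ and $m(\pi):=\Sigma(\pi)(\lambda-\sigma^\top\pi)$. At a jump, $\pi_t$ is the post-trade weight.

For small $\varepsilon$ and $\pi\in K$, the map $\xi\mapsto\xi+\varepsilon\pi\|\xi\|$ is a positively homogeneous bijection. We may therefore use $\eta$ as the control.

### 2.3 Admissible Controls and Drawdown

A control $\eta$ is *admissible* if it is adapted, càdlàg and of finite variation, $\eta_{0-}=0$, and the solution of (2.1) stays in $K$. The cumulative cost in logarithmic units is
$$
C_t:=\varepsilon\operatorname{Var}_{[0,t]}\xi^c-\sum_{s\le t}\log(1-\varepsilon\|\Delta\xi_s\|),
$$
where the superscript $c$ denotes the continuous part. Since $K$ is bounded, there is a constant $c_0$ such that
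$$
dC_t=\varepsilon(1+O(\varepsilon))\|d\eta_t\|,\qquad 0\le\Delta C_t\le c_0\varepsilon. \tag{2.2}
$$
Let $L:=\log(\mathcal W/B)$, and let $\bar L$ be its running maximum, including a given past peak. The logarithmic drawdown $X:=\bar L-L\ge0$ satisfies
$$
dX_t=-a(\pi_t)^\top dW_t-b(\pi_t)\,dt+dC_t+d\bar L_t . \tag{2.3}
$$
The process $\bar L$ is continuous and increases only when $X=0$.

## 3 Optimization Problem and Decomposition

### 3.1 Main Optimization Problem

Fix a threshold $\ell>0$ and a discount rate $\delta>0$. For $X_{0-}=x\ge0$ and $\pi_{0-}=\pi\in K$, define
$$
J_\varepsilon(\eta):=\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_{\{X_t>\ell\}}\,dt,\qquad U_\varepsilon(x,\pi):=\inf_{\eta\text{ admissible}}J_\varepsilon(\eta). \tag{3.1}
$$

### 3.2 The Frictionless Solution

Let $r(\pi)$ be the positive root of $\frac12|a(\pi)|^2r^2+b(\pi)r=\delta$. Set
$$
\bar r:=\min_K r,\qquad K_+:=\operatorname*{argmin}_K r,\qquad \varphi(x):=e^{-\bar r(x-\ell)^+},
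$$
and write $\mathcal A^\pi F:=\frac12|a(\pi)|^2F''-b(\pi)F'-\delta F$. The elements of $K_+$ are the *recovery portfolios*.

Let $U$ be the frictionless value function, and put $k:=U'(\ell)$. We use the following facts from Lemma 4.1, Theorem 4.4 and Remark 4.4 of the December 2026 version of [SW26].

* **(F1)** $U$ is positive and bounded. Its derivative is Lipschitz, vanishes at $0$ and is positive elsewhere. On $[0,\ell)$, the function $U''$ is Lipschitz and has a positive lower bound.
* **(F2)** $U=1/\delta-(k/\bar r)\varphi$ on $[\ell,\infty)$.
* **(F3)** The function $g(x,\pi):=\mathcal A^\pi U(x)+\mathbf 1_{\{x>\ell\}}$ is nonnegative for $x\ne\ell$ and $\pi\in K$.
* **(F4)** For $x<\ell$, the function $g(x,\cdot)$ has a single zero $\pi^*(x)$ in $K$, which is Lipschitz in $x$. The vector $a(\pi^*(x))$ is the projection of $\beta(x)q$ onto $a(K)$, where $\beta:=U'/(U''+U')$.
* **(F5)** For $x>\ell$, we have $g(x,\cdot)=\varphi(x)g(\ell+,\cdot)$, with zero set $K_+$. If $\bar r<1$, then $K_+=\{\pi_+\}$ is given by the same projection with $\beta=1/(1-\bar r)$.

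We write $K_x$ for the zero set of $g(x,\cdot)$ in $K$, allowing $x=\ell\pm$, and we put $\pi_-:=\pi^*(\ell-)$. For $\bar\pi\in K_x$,
$$
g(x,\bar\pi+z)=\Lambda^\top z+\tfrac12(U''+U')(x)\,|\sigma^\top z|^2,\qquad \Lambda=\Lambda(x,\bar\pi):=\nabla_\pi g(x,\bar\pi). \tag{3.2}
$$
Above the threshold, $U''+U'=k(1-\bar r)\varphi$. Hence $g(x,\cdot)$ is strictly convex there exactly when $\bar r<1$.

**Assumption 3.1.** Either $\bar r<1$, or $K$ is a polytope and $K_+$ is finite.

For a polytope and $\bar r>1$, finiteness is automatic, because strict concavity forces $K_+$ to consist of vertices. Assumptions 2.1 and 3.1 are in force from now on.

### 3.3 Decomposition into Auxiliary Problems

For a function $F$, put $C^F_t:=\int_0^tF'(X_s)\,dC^c_s+\sum_{s\le t}\Delta F(X_s)$. Lemma B.2 gives the loss identity
$$
\mathcal E:=J_\varepsilon(\eta)-U(x)=\mathbb E\int_{[0,\infty)} e^{-\delta t}\,dM_t,\qquad dM_t:=g(X_t,\pi_t)\,dt+dC^U_t . \tag{3.3}
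$$
The first part of $M$ is the loss from holding the wrong portfolio. The second is the loss from paying costs. Two local problems govern the balance between them.

**(T) Threshold problem.** Let $G_\pm(\pi):=g(\ell\pm,\pi)/|a(\pi)|^2$. Put $G(y,\cdot):=G_+$ for $y>0$ and $G(y,\cdot):=G_-$ for $y\le0$. Let $W^0$ be a scalar Brownian motion started at $0$, and let $\tau_R$ be its exit time from $(-R,R)$. Define
$$
v(R):=\inf_\theta\mathbb E\Big[\int_0^{\tau_R}G(W^0_s,\theta_s)\,ds+k\operatorname{Var}_{(0,\tau_R]}\theta\Big],\qquad \Gamma:=\sup_{R>0}\frac{v(R)}R . \tag{3.4}
$$
The infimum is over adapted càdlàg $K$-valued processes, with free initial value. The expected local time of $W^0$ at zero up to $\tau_R$ is $R$, so $\Gamma$ is a cost per unit of local time.

**(C) Constraint problem.** For $\bar\pi\in K_x$, let
$$
\mathcal T(\bar\pi):=\bigcup_{s>0}s(\operatorname{int}K-\bar\pi)
$$
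be the open tangent cone. By optimality of $\bar\pi$, we have $\Lambda^\top z\ge0$ on this cone.

A *cycle* of deterministic length $\mathsf T>0$ is a process $Z_s=Z_0+\Sigma(\bar\pi)W_s+\zeta_s$ with the following properties. The process $\zeta$ is adapted, càdlàg and of finite variation. The point $Z_0=Z_{\mathsf T}$ is deterministic. The values of $Z$ lie in a compact subset of $\mathcal T(\bar\pi)$. Define
$$
\gamma(x,\bar\pi):=\inf_{\text{cycles}}\frac1{\mathsf T}\,\mathbb E\Big[\int_0^{\mathsf T}\Lambda(x,\bar\pi)^\top Z_s\,ds+U'(x)\operatorname{Var}_{(0,\mathsf T]}\zeta\Big]. \tag{3.5}
$$
For $x>\ell$, we have $\gamma(x,\bar\pi)=\varphi(x)\gamma(\ell+,\bar\pi)$.

Both problems allow any filtered probability space carrying the relevant Brownian motion. Neither depends on $\varepsilon$.

## 4 Main Results

### 4.1 Results for the Threshold Problem

**Theorem 4.1.** (1) *For every $R>0$,*
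$$
0\le\Gamma-\frac{v(R)}R\le\frac{2k\operatorname{diam}K}R .
$$

(2) *We have $\Gamma>0$ if and only if $\pi_-\notin K_+$. This holds whenever $\sigma q\ne0$ and $\pi_-\in\operatorname{int}K$.*

(3) *Suppose that $\bar r<1$, $\sigma q\neq0$, $\pi_\pm\in\operatorname{int}K$ and $\|\xi\|=|\sigma^\top\xi|$. Let $P$ be the orthogonal projection onto the range of $\sigma^\top$. Put*
$$
\nu:=|\sigma_B-P\sigma_B|,\quad z_\pm:=\beta(\ell\pm)|Pq|,\quad j(z):=z-\frac{\nu^2}z,\quad \psi(z):=\frac{j(z)-j(z_-)}{j(z_+)-j(z_-)} .
$$
*Then $0<z_-<z_+$ and*
$$
\Gamma\ \ge\ 2\sqrt k\int_{z_-}^{z_+}\frac{\sqrt{z\,\psi(z)(1-\psi(z))}}{z^2+\nu^2}\,dz. \tag{4.1}
$$
*Equality holds if both functions*
$$
y_\pm(z):=\pm(z^2+\nu^2)\sqrt{\frac kz}\,\Big(\frac{\psi(z)}{1-\psi(z)}\Big)^{\pm1/2} \tag{4.2}
$$
*are nondecreasing on $(z_-,z_+)$. This is the case whenever $z_+\le4z_-$.*

*Proof.* See Appendix A.1 for (2) and (3), and Appendix A.5 for (1). ∎

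*Remark 4.1 (Portfolio Management Interpretation).* The condition $\sigma q\ne0$ says that the unconstrained growth-optimal and minimum-tracking-error portfolios differ. The variable $z$ is the active exposure along the line through them. When the functions (4.2) are nondecreasing, the rule attaining $\Gamma$ keeps $z$ unchanged while the rescaled drawdown lies in $(y_-(z),y_+(z))$. The frictionless jump is thus replaced by a gradual hysteresis loop on the scale $|X-\ell|\sim\sqrt\varepsilon$. For $n=1$, the choice of norm in (3) is only a normalization of $\varepsilon$.

### 4.2 Results for the Constraint Problem

**Theorem 4.2.** *Let $\bar\pi\in K_x$ and $\Lambda=\Lambda(x,\bar\pi)$.*

(1) *If $\Lambda=0$, or if the closure of $\mathcal T(\bar\pi)$ contains the range of $\Sigma(\bar\pi)$, then $\gamma(x,\bar\pi)=0$.*

(2) *If $\Lambda\neq0$, then*
$$
\gamma(x,\bar\pi)\ \ge\ |\Sigma(\bar\pi)^\top\Lambda|\sqrt{\frac{2U'(x)}{\|\Lambda\|_*}}, \tag{4.3}
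$$
*with equality whenever $\mathcal T(\bar\pi)$ is a half-space.*

*Proof.* See Appendix A.2. ∎

*Remark 4.2.* Thus $\gamma$ is explicit whenever $\partial K$ is differentiable. For $n=1$ and $\|\xi\|=|\xi|$, it equals $|\sigma|\,|\bar\pi(1-\bar\pi)|\sqrt{2U'(x)|\Lambda|}$. This has the form found in [LMK13] for power utility, where the spread corresponds to $2\varepsilon$.

### 4.3 Results for the Main Optimization Problem

For $\bar\pi\in K_+$, put $\omega(\bar\pi):=\frac12\bar r|a(\bar\pi)|^2+\delta/\bar r$. Define
$$
\Theta:=\min_{\bar\pi\in K_+}\frac{\gamma(\ell+,\bar\pi)}{\omega(\bar\pi)}, \tag{4.4}
$$
and let $K_+^{\rm sel}$ be the set of minimizers.

For a bounded Borel function $f$ on $[0,\ell]$ and $\vartheta\in\mathbb R$, let $F=F_{f,\vartheta}$ be the function with Lipschitz derivative on $[0,\infty)$ such that
$$
\begin{gathered}
F'(0)=0,\qquad \mathcal A^{\pi^*(x)}F(x)=-f(x)\ \text{ for a.e. }x<\ell,\\
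F(x)=\{F(\ell)+\vartheta(x-\ell)\}\varphi(x)\ \text{ for }x\ge\ell .
\end{gathered}\tag{4.5}
$$
The first line determines $F$ on $[0,\ell]$ up to a multiple of $U$. The matching condition $F'(\ell)+\bar rF(\ell)=\vartheta$ fixes this multiple, since $U'(\ell)+\bar rU(\ell)=\bar r/\delta\neq0$.

Let $\gamma^*(x):=\gamma(x,\pi^*(x))$ on $[0,\ell]$, where $\ell$ means $\ell-$. This function is bounded and Borel by Lemma B.4. Set
$$
\mathcal G(x):=\frac{2\delta}{\bar r}\,U(x\wedge\ell)\varphi(x),\qquad \Phi:=\Gamma\,\mathcal G+F_{\gamma^*,\Theta}. \tag{4.6}
$$

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold, and fix $x\ge0$ and $\pi\in K$.*

(1) *As $\varepsilon\downarrow0$,*
$$
U_\varepsilon(x,\pi)=U(x)+\sqrt\varepsilon\,\Phi(x)+o(\sqrt\varepsilon).
$$

(2) *Every family of admissible controls with $J_\varepsilon(\eta^\varepsilon)=U_\varepsilon(x,\pi)+o(\sqrt\varepsilon)$ satisfies*
$$
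\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_{\{X_t>\ell\}}\varphi(X_t)\operatorname{dist}(\pi_t,K_+^{\rm sel})\,dt\longrightarrow0 .
$$

(3) *For every such family, each of the two parts of the loss (3.3) equals $\frac12\sqrt\varepsilon\,\Phi(x)+o(\sqrt\varepsilon)$.*

*Proof.* See Appendices A.3–A.5. ∎

*Remark 4.3 (Probabilistic Interpretation).* Extend $\pi^*$ above $\ell$ by a point of $K_+^{\rm sel}$. Let $X^*$ be the corresponding frictionless drawdown, and let $\mathcal L$ be its semimartingale local time at $\ell$. Since $\mathcal G'(\ell-)-\mathcal G'(\ell+)=2$, the Itô–Tanaka formula gives
$$
\Phi(x)=\mathbb E\int_0^\infty e^{-\delta t}\big\{\Gamma\,d\mathcal L_t+\gamma(X^*_t,\pi^*(X^*_t))\,dt\big\}.
$$
In particular, the loss is exactly of order $\sqrt\varepsilon$ whenever $\pi_-\notin K_+$. If $\gamma^*=0$, then for $x\le\ell$,
$$
\frac{U_\varepsilon(x,\pi)}{U(x)}=1+\frac{\delta(2\Gamma+\Theta)}{\bar r}\sqrt\varepsilon+o(\sqrt\varepsilon). \tag{4.7}
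$$

*Remark 4.4 (Scope).* Outside the explicit cases of Theorems 4.1 and 4.2, the constants are characterized by (3.4) and (3.5), and we have no closed form for them. We give no rate for the remainder. When $\bar r\ge1$, non-polyhedral sets and infinite $K_+$ are not treated.

## 5 Examples

**Example 5.1 (Slack constraints).** Suppose that $\sigma q\ne0$ and that $\sigma_B$ is not in the range of $\sigma^\top$. Then $r(\pi)\to1$ as $|\pi|\to\infty$, and $r(\pi)<1$ whenever $p+q^\top a(\pi)>\delta$. So $r$ attains a minimum below $1$ on $\mathbb R^n$. Also, $0\le\beta<1$ below the threshold.

If $K$ contains a sufficiently large ball around the origin, all frictionless optimal portfolios are therefore interior. Then $\gamma=0$ and $\Gamma>0$. The loss is of order $\sqrt\varepsilon$, although no constraint ever binds.

**Example 5.2 (Long-only funds).** Let $K=\{\pi\ge0:\mathbf 1^\top\pi\le1\}$, and suppose that both assumptions hold. Row $i$ of $\Sigma(\pi)$ vanishes when $\pi^i=0$, and $\mathbf 1^\top\Sigma(\pi)=0$ when $\mathbf 1^\top\pi=1$. Theorem 4.2(1) gives $\gamma=0$, even where the constraints bind. Hence (4.7) holds with $\Theta=0$.

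**Example 5.3 (Growth optimal benchmark).** Let $n=1$ and $\|\xi\|=|\xi|$. Let the benchmark be the growth optimal portfolio of a larger market, with $\sigma_B$ outside the range of $\sigma^\top$. Then $p+q^\top a\equiv0$ and $\bar r>1$; see [SW26, Example 2.2].

Take $K=[\pi_0-w,\pi_0+w]$, where $\pi_0$ minimizes the tracking error. Then $\pi^*=\pi_0$ below the threshold, and both endpoints are recovery portfolios. They have the same value of $\omega$, and
$$
\gamma(\ell+,\bar\pi)=k|\sigma|^2\,|\bar\pi(1-\bar\pi)|\sqrt{2(\bar r-1)w}.
$$
Small costs select the endpoint with the smaller value of $|\bar\pi(1-\bar\pi)|$. For $\pi_0=w=1$, holding cash and doubling the stock position are tied without costs, and small costs select cash.

## Appendix A. Proofs

The letter $c$ denotes positive constants that depend neither on $\varepsilon$ nor on the small parameter $\rho$. They may depend on the radii $R,R'$ and the set $I$ introduced below. The symbols $O$ and $o$ refer to $\varepsilon\downarrow0$ with all other parameters fixed. In conditional estimates they stand for deterministic bounds. We write $\bar\pi_t$ for a measurably chosen nearest point of $K_{X_t}$ to $\pi_t$.

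### A.1 Proof of Theorem 4.1(2) and (3)

**Step 1: A two-state problem.** Let $h_\pm>0$. For an adapted càdlàg process $\iota$ with values in $\{0,1\}$, consider the cost
$$
\mathbb E\Big[\int_0^{\tau_R}\big\{h_-\iota_s\mathbf 1_{\{W^0_s<0\}}+h_+(1-\iota_s)\mathbf 1_{\{W^0_s>0\}}\big\}ds+k\operatorname{Var}\iota\Big]. \tag{A.1}
$$
Put $\kappa:=\sqrt{2kh_-h_+/(h_-+h_+)}$ and $y_\pm:=\pm\kappa/h_\pm$, so that $\kappa(y_+-y_-)=2k$. Define
$$
\begin{aligned}
w_0(y)&:=\kappa(y-y_+/2)-h_+\{(y^+)^2-((y-y_+)^+)^2\},\\
w_1(y)&:=-\kappa(y-y_-/2)-h_-\{(y^-)^2-((y-y_-)^-)^2\}.
\end{aligned}
$$
These functions are $C^1$, and
$$
\tfrac12w_0''=-h_+\mathbf 1_{(0,y_+)},\qquad \tfrac12w_1''=-h_-\mathbf 1_{(y_-,0)},\qquad \big|w_i(y)+\kappa|y|\big|\le k .
$$
The difference $w_0-w_1$ is nondecreasing. It equals $-k$ for $y\le y_-$ and $k$ for $y\ge y_+$.

By Itô's formula, (A.1) is at least $\mathbb E[w_{\iota_0}(0)-w_{\iota_{\tau_R}}(W^0_{\tau_R})]\ge\kappa R-2k$. The first inequality is an equality for the *relay* that starts at $0$, switches to $1$ at $y_+$, and switches to $0$ at $y_-$. The relay therefore costs at most $\kappa R+2k$.

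**Step 2: Slicing.** Let $f:K\to[z_-,z_+]$ be $1$-Lipschitz for $\|\cdot\|$. Let $h_\pm$ be bounded, positive and continuous on $(z_-,z_+)$, and suppose that
$$
G_-(\pi)\ge\int_{z_-}^{f(\pi)}h_-(z)\,dz,\qquad G_+(\pi)\ge\int_{f(\pi)}^{z_+}h_+(z)\,dz .
$$
For a control $\theta$ of finite cost, put $\iota^z:=\mathbf 1_{\{f(\theta)>z\}}$. The coarea formula gives $\int\operatorname{Var}\iota^z\,dz\le\operatorname{Var}\theta$. For almost every $z$, apply Step 1 to the right-continuous version of $\iota^z$. Integrating in $z$ and letting $R\to\infty$, we obtain
$$
\Gamma\ge\int_{z_-}^{z_+}\sqrt{\frac{2kh_-h_+}{h_-+h_+}}\,dz. \tag{A.2}
$$

**Step 3: Proof of (2).** If $\pi_-\in K_+$, the constant control $\pi_-$ costs nothing. Otherwise, let $D>0$ be the $\|\cdot\|$-distance from $\pi_-$ to $K_+$, and put $f(\pi):=\|\pi-\pi_-\|\wedge D$. Lemma B.1 gives $G_-\ge f^2/c$ and $G_+\ge(D-f)^2/c$. Hence $\Gamma>0$ by (A.2).

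The definition of $g$ gives
$$
g(\ell+,\pi)-g(\ell-,\pi)=1-\tfrac12\{U''(\ell-)-U''(\ell+)\}|a(\pi)|^2. \tag{A.3}
$$
Suppose that $\pi_-$ is an interior point of $K$ and belongs to $K_+$. Then (A.3) and its gradient vanish at $\pi_-$, which forces $\sigma a(\pi_-)=0$. Since $\nabla_\pi g=\sigma\{(U''+U')a-U'q\}$ also vanishes there, we get $\sigma q=0$.

**Step 4: Proof of (3).** Let $e:=Pq/|Pq|$. Since $\pi_\pm$ are interior, $Pa(\pi_\pm)=z_\pm e$ and
$$
g(\ell\pm,\pi)=\frac{k|Pq|}{2z_\pm}\,|Pa(\pi)-z_\pm e|^2 .
$$
We have $|a|^2=|Pa|^2+\nu^2$. Comparison with (A.3) yields $j(z_+)-j(z_-)=2/(k|Pq|)$. As $j$ is increasing on $(0,\infty)$, it follows that $z_-<z_+$.

By the triangle inequality, $G_\pm(\pi)\ge H_\pm(|Pa(\pi)|)$, where
$$
H_\pm(z):=\frac{k|Pq|(z-z_\pm)^2}{2z_\pm(z^2+\nu^2)},\qquad H_-'=\frac{2z\psi}{(z^2+\nu^2)^2},\qquad H_+'=-\frac{2z(1-\psi)}{(z^2+\nu^2)^2}.
$$
Equality holds on the segment $[\pi_-,\pi_+]$. The function $H_-$ increases on $[z_-,\infty)$, and $H_+$ decreases on $(0,z_+]$.

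Step 2 therefore applies with $h_\pm=|H_\pm'|$ and with $f(\pi)$ the projection of $|Pa(\pi)|$ onto $[z_-,z_+]$. This gives (4.1), and the switching levels of Step 1 are those in (4.2).

If both levels are nondecreasing, the relays $\iota^z$ are nonincreasing in $z$. Let $\theta_s$ be the point of the segment with exposure $z_-+\int\iota^z_s\,dz$. Its cost is at most the integral of the relay costs. By Step 1 and Theorem 4.1(1), equality holds in (4.1).

It remains to check monotonicity when $z_+\le4z_-$. With $u:=4\nu^2/(z^2+\nu^2)\in[0,4]$, monotonicity is equivalent to
$$
|3-u|\le z\Big(\log\frac\psi{1-\psi}\Big)'=\frac z{z-z_-}+\frac z{z_+-z}+\frac{zz_-}{zz_-+\nu^2}-\frac{zz_+}{zz_++\nu^2}.
$$
The first two terms on the right sum to at least $(\sqrt{z_+}+\sqrt{z_-})/(\sqrt{z_+}-\sqrt{z_-})\ge3$. The last two sum to at least $-\nu^2/(zz_-+\nu^2)\ge-(1\wedge u)$. Finally, $|3-u|\le3-(1\wedge u)$ on $[0,4]$. ∎

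### A.2 Proof of Theorem 4.2

(1) Let $N:=\Sigma(\bar\pi)W$, and let $N^{[h]}$ be as in Lemma B.3. Consider $Z:=z_0+N-N^{[h]}$, closed by a final jump to $z_0$. Its expected variation per unit time is at most $c/h+ch/\mathsf T$, which can be made arbitrarily small.

If $\Lambda=0$, choose $z_0$ with $\mathbb B(z_0,h)\subset\mathcal T(\bar\pi)$. In the other case, the cone is invariant under translations in the range of $\Sigma(\bar\pi)$, and $\Lambda$ is orthogonal to that range. We can then let $z_0\to0$ within the cone.

(2) Put $s:=|\Sigma(\bar\pi)^\top\Lambda|$, $k':=U'(x)/\|\Lambda\|_*$ and $w:=s\sqrt{2k'}$. For the lower bound we may assume $w>0$. Let $F'(0)=-k'$ and $F''(y)=2(w-y)^+/s^2$ on $[0,\infty)$, so that $|F'|\le k'$. For any cycle of finite cost, Itô's formula for $F(\Lambda^\top Z)$ gives
$$
0\ge\mathbb E\Big[\int_0^{\mathsf T}(w-\Lambda^\top Z_u)\,du-U'(x)\operatorname{Var}\zeta\Big].
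$$
This proves (4.3).

If the cone is a half-space, it is $\{\Lambda^\top z>0\}$. Choose $e$ with $\|e\|=1$ and $\Lambda^\top e=\|\Lambda\|_*$, and decompose $\mathbb R^n=\mathbb Re\oplus\Lambda^\perp$. Reflect $\Lambda^\top Z$ in $[\rho,\rho+w']$ by pushing along $\pm e$. The long-run mean of this coordinate is at most $\rho+w'/2$ when it starts at $\rho$, and its total pushing rate is $s^2/w'$.

Keep the component in $\Lambda^\perp$ bounded as in (1), at arbitrarily small cost. For long cycles, the total cost is then at most $\rho+w'/2+k's^2/w'$, up to an arbitrarily small error. Let $\rho\downarrow0$ and $w'\downarrow w$. ∎

### A.3 Proof of Theorem 4.3: Lower Bound

Consider admissible controls with $\mathcal E=O(\sqrt\varepsilon)$. Fix $0<R'<R$. We prove that
$$
\frac{\mathcal E}{\sqrt\varepsilon}\ge\frac{v(R')}R\,\mathcal G(x)+F_{\gamma^*,\Theta}(x)+\mathcal D_\varepsilon-o(1), \tag{A.4}
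$$
where
$$
\mathcal D_\varepsilon:=\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_{\{X_t>\ell\}}\varphi(X_t)\{\gamma(\ell+,\bar\pi_t)-\Theta\,\omega(\bar\pi_t)\}\,dt\ge0 .
$$

**Step 1: The loss near the threshold.** Starting from $T_0=0$, define
$$
S_i:=\inf\{t\ge T_{i-1}:|X_t-\ell|\le c_0\varepsilon\},\qquad T_i:=\inf\{t\ge S_i:|X_t-\ell|\ge R\sqrt\varepsilon\}.
$$
By (2.2), these times form a system of episodes in the sense of Appendix B. Fix one episode $[S,T]$ and use the notation of Lemma B.5. Condition on an arbitrary event in $\mathcal F_S$ of positive probability contained in $\{S<\infty\}$. Under this conditioning, $W^0$ remains a Brownian motion.

Let $N_s:=\pi_{t(s)}-\pi_S-(\eta_{t(s)}-\eta_S)$ be the free motion of the weights. On bounded intervals of $s$, its supremum is $O(\sqrt\varepsilon)$ in mean. For $0<\rho<1\wedge(R-R')$, put
$$
\varsigma:=\rho^{-1}\wedge\inf\{s:|N_s|\ge\rho\varrho\ \text{ or }\ V_s\ge\rho^{-1}\},
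$$
$$
\theta_s:=(1-\rho)(\pi_{t(s\wedge\varsigma)}-N_{s\wedge\varsigma})+\rho\pi_\circ .
$$
By convexity, $\theta$ is $K$-valued. Its variation up to $s$ is at most $V_{s\wedge\varsigma}$.

Since $V_\varsigma\le\rho^{-1}+\operatorname{diam}K$, (B.3) gives $|Y-W^0|\le\rho/2$ on $[0,\varsigma\wedge\bar s]$ for small $\varepsilon$. Hence $\varsigma':=\varsigma\wedge\tau_{R'}<\bar s$. On $[0,\varsigma']$,
$$
G(W^0_s,\theta_s)\le G(Y_s,\pi_{t(s)})+c\rho+c\mathbf 1_{\{|W^0_s|\le\rho\}} .
$$
The last two terms have expected integral at most $c\rho$. The running cost of $\theta$ after $\varsigma$ is at most $c\,\mathbb P(\varsigma<\tau_{R'})$. Markov's inequality gives
$$
\mathbb P(\varsigma<\tau_{R'})\le\rho R'^2+\rho\,\mathbb EV_{\varsigma'}+o(1).
$$
We use $\theta$ as a competitor in (3.4) and apply (B.4) up to $\varsigma'$. This gives
$$
v(R')\le\frac{1+c\rho}{\varepsilon}\,\mathbb E\int_{(S,T]}e^{-\delta(t-S)}dM_t+c\rho+o(1),
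$$
uniformly in the conditioning event. Since $\rho$ is arbitrary, each episode has conditional discounted loss at least $\varepsilon(v(R')-o(1))$. By (B.5), the episodes together contribute at least
$$
\sqrt\varepsilon\,\Big\{\frac{v(R')}R\,\mathcal G(x)-o(1)\Big\}. \tag{A.5}
$$

**Step 2: Freezing the state.** Fix a compact set $I\subset(0,\infty)\setminus\{\ell\}$, and a compact neighbourhood $I'$ of $I$ in the same open set.

Let $\Psi(z):=\chi(|z|)z$. Here $\chi$ is smooth with values in $[0,1]$, equals $1$ near $0$, vanishes on $[\rho,\infty)$, and satisfies $|s\chi'(s)|\le\rho$. A logarithmic cutoff has these properties. The map $\Psi$ is $(1+c\rho)$-Lipschitz for $\|\cdot\|$. Its purpose is to discard moves between different recovery portfolios.

Let $y\in I$, $\bar\pi\in K_y$, $|y'-y|\le2\varepsilon^{3/10}$ and $\pi=\bar\pi+z\in K$. For small $\rho$, and then small $\varepsilon$, we have
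$$
\begin{aligned}
\Lambda(y,\bar\pi)^\top\Psi(z)&\le(1+c\rho)\,g(y',\pi)+c\varepsilon^{3/5},\\
|\Psi(z)|&\le c\sqrt{g(y',\pi)}+c\varepsilon^{3/10}.
\end{aligned}\tag{A.6}
$$
Indeed, for $y<\ell$, strict convexity in (3.2) gives
$$
g(y',\pi)\ge g(y',\pi)-g(y',\bar\pi)\ge g(y,\pi)-c|y'-y||z|\ge\Lambda^\top z-c|y'-y|^2 .
$$
For $y>\ell$, the first bound follows from (F5) and Lemma B.1. The second bound follows from $|\Psi(z)|\le\operatorname{dist}(\pi,K_y)$, (F4) and Lemma B.1.

**Step 3: Constructing a cycle.** Put $h:=\varepsilon^{2/3}$. Fix $t$, and work under a regular conditional law given $(X_t,\pi_t)$, with $X_t=y\in I$. Let $\mathbb E_t$ be the corresponding expectation, and put $\bar\pi:=\bar\pi_t$ and
$$
\tau:=(t+h)\wedge\inf\{u\ge t:|X_u-y|\ge\varepsilon^{3/10}\}.
$$
For $t\le u\le t+h$, Itô's formula gives
$$
\Psi(\pi_{u\wedge\tau}-\bar\pi)=\Psi(\pi_t-\bar\pi)+\Sigma(\bar\pi)(W_u-W_t)+N_u+\tilde\eta_u .
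$$
Here $\operatorname{Var}\tilde\eta\le(1+c\rho)\operatorname{Var}_{(t,\tau]}\eta$. The process $N$ is a continuous Itô process with bounded coefficients, and its diffusion coefficient before $\tau$ is $O(|\pi_u-\bar\pi|)$.

Let $z_0:=2\rho\varrho^{-1}(\pi_\circ-\bar\pi)$, so that $\mathbb B(z_0,\rho)\subset\mathcal T(\bar\pi)$. With the notation of Lemma B.3, set
$$
Z_{(u-t)/\varepsilon}:=z_0+\varepsilon^{-1/2}\big\{\Psi(\pi_{u\wedge\tau}-\bar\pi)-N_u+N_u^{[\rho\sqrt\varepsilon]}\big\}.
$$
This process takes values in the compact subset $\varepsilon^{-1/2}(K-\bar\pi)+\mathbb B(z_0,\rho)$ of $\mathcal T(\bar\pi)$. After a final jump back to $Z_0$, it is a cycle of length $h/\varepsilon$.

We bound its running cost by the first line of (A.6), its final jump by the second line, and its resets by Lemma B.3. Multiplying (3.5) by $\sqrt\varepsilon h$, we obtain
$$
\sqrt\varepsilon h\,\gamma(y,\bar\pi)\le(1+c\rho)\,\mathbb E_t[M_\tau-M_t]+c\rho\sqrt\varepsilon h+O(\mathbb E_tQ_t). \tag{A.7}
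$$
Here, with $g_t:=g(X_t,\pi_t)$,
$$
Q_t:=\varepsilon^{3/5}h+h\mathbf 1_{\{\tau<t+h\}}+\sqrt\varepsilon h\sup_{[t,\tau]}|\pi_u-\bar\pi|^2+\varepsilon\big(\sqrt{g_t}+\sqrt{g_{t+h}}+\varepsilon^{3/10}\big).
$$

**Step 4: Averaging.** Write $\langle Q\rangle:=\mathbb E\int_0^\infty e^{-\delta t}\mathbf 1_I(X_t)Q_t\,dt$, and let $\mathcal E(I'):=\mathbb E\int e^{-\delta t}\mathbf 1_{I'}(X_t)\,dM_t$. By Fubini's theorem,
$$
\langle M_\tau-M_t\rangle\le he^{\delta h}\,\mathcal E(I')=O(h\sqrt\varepsilon).
$$
Since $U'$ has a positive lower bound on $I'$, it follows that
$$
\langle C_\tau-C_t\rangle=O(h\sqrt\varepsilon),\qquad \langle\operatorname{Var}_{(t,\tau]}\eta\rangle=O(\varepsilon^{1/6}).
$$
The Cauchy–Schwarz inequality gives $\langle\sqrt{g_t}+\sqrt{g_{t+h}}\rangle=O(\varepsilon^{1/4})$. With Lemma B.1 and (2.1), these bounds show that $\langle\sup_{[t,\tau]}|\pi_u-\bar\pi|^2\rangle\to0$.

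If $\tau<t+h$, then either the martingale part of $X$ or the cost $C$ has moved by at least $\varepsilon^{3/10}/3$. The first event has probability at most $2\exp(-\varepsilon^{-1/15}/c)$. Markov's inequality for the second gives
$$
\langle\mathbf 1_{\{\tau<t+h\}}\rangle=O(\varepsilon^{-3/10}h\sqrt\varepsilon)=o(\sqrt\varepsilon).
$$
As $\sqrt\varepsilon h=\varepsilon^{7/6}$, we conclude that $\langle Q\rangle=o(\sqrt\varepsilon h)$. Averaging (A.7), and using that $\rho$ is arbitrary, we get
$$
\mathcal E(I')/\sqrt\varepsilon\ge\langle\gamma(X_t,\bar\pi_t)\rangle-o(1).
$$

For small $\varepsilon$, the episodes do not visit $I'$, so this bound can be added to (A.5). Since $\gamma\le c\varphi$, Lemma B.2(ii) allows us to let $I$ increase to $(0,\infty)\setminus\{\ell\}$. Lemma B.2(iii) then yields (A.4).

### A.4 Proof of Theorem 4.3: Upper Bound

Extend $\pi^*$ above $\ell$ by a point $\pi^\star\in K_+^{\rm sel}$. Fix $\rho>0$, radii $0<R<R'$, a number $\vartheta>\Theta$, and a Lipschitz function $f>\gamma^*$ on $[0,\ell]$. For $y>\ell$, put $f(y):=\vartheta\,\omega(\pi^\star)\varphi(y)$. Our strategy alternates between *stages* away from the threshold and *episodes* near it.

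**Step 1: A finite family of cycles.** For each $y\in[0,\ell]$, use Lemma B.4 to choose a cycle that is adapted to its Brownian motion and costs less than $f(y)$. Let $Q_y$ be a compact subset of the cone containing its values. Choose $\rho_y\in(0,\rho]$ with $Q_y+\mathbb B(0,\rho_y)\subset\mathcal T(\pi^*(y))$.

For all $y'$ in a sufficiently small neighbourhood of $y$ in $[0,\ell]$, and all small $\varepsilon$:

* $|\pi^*(y')-\pi^*(y)|\le\rho_y$;
* $\pi^*(y')+\sqrt\varepsilon\,(Q_y+\mathbb B(0,\rho_y))\subset K$;
* the cost of the cycle, evaluated with $\Lambda$ and $U'$ at $y'$, is less than $f(y')$.

Choose a finite subcover. By (F5), one further cycle has these properties for all $y'>\ell$.

Repeating each cycle, we may assume that all lengths lie in $[\mathsf T_0,2\mathsf T_0]$. We take $\mathsf T_0\ge\rho^{-2}$ so large that all the sets $Q_y+\mathbb B(0,\rho_y)$ in use lie in $\mathbb B(0,\rho\mathsf T_0)$.

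**Step 2: The stage rule.** A stage starting at $t_0$ uses the cycle $Z$ attached to a point $y$ whose neighbourhood contains $y':=X_{t_0-}$. The cycle is driven by $\varepsilon^{-1/2}(W_{t_0+\varepsilon s}-W_{t_0})$. For $t_0\le t<t_0+\varepsilon\mathsf T$, set
$$
\pi_t:=\pi^*(y')+\sqrt\varepsilon\,Z_{(t-t_0)/\varepsilon}+N_t-N_t^{[\rho_y\sqrt\varepsilon]},
$$
$$
N_t:=\int_{t_0}^t\{\Sigma(\pi_u)-\Sigma(\pi^*(y))\}\,dW_u+\int_{t_0}^tm(\pi_u)\,du .
$$
Between resets, this is an equation with Lipschitz coefficients. It has the form (2.1), and its solution stays in $K$ by Step 1.

**Step 3: The episode rule.** Let $\theta$ be the control of Lemma B.4(i) for the radius $R'$. An episode opens with a trade to $\theta_0$. With the clock and the Brownian motion $W^0$ of Lemma B.5, trade to $\theta_s$ at time $t(s)$ for each of the finitely many decision dates $s$.

In between, trade back to the current value of $\theta$ whenever the weights are at distance $\rho'$ from it. We choose $\rho'>0$ smaller than the distance from the values of $\theta$ to $\partial K$, and smaller than $\rho$ divided by the number of dates. Since $\theta$ is non-anticipating, the rule can be constructed date by date.

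Run successive stages until the resulting drawdown satisfies $|X-\ell|\le c_0\varepsilon$. Then run an episode until $|X-\ell|\ge R\sqrt\varepsilon$, return to stages, and continue in this way. At each change, replace any scheduled trade by the opening trade of the new rule. By (2.2), this produces a system of episodes.

**Step 4: The loss in an episode.** Condition on $\mathcal F_S$. Lemma B.3 gives
$$
\mathbb EV_{\bar s-}\le\mathbb E\operatorname{Var}\theta+c\rho+o(1).
$$
By (B.3), $\sup_{[0,\bar s]}|Y-W^0|\to0$ in mean. Outside an event of probability $o(1)$, we therefore have $\bar s<\tau_{R'}$ and
$$
G(Y_s,\pi_{t(s)})\le G(W^0_s,\theta_s)+c\rho+c\mathbf 1_{\{|W^0_s|\le\rho\}}\qquad(s<\bar s).
$$
The exceptional event contributes $o(1)$ to the running cost, since $\mathbb E\bar s^2\le c$. By (B.4), the loss in the episode, including the trades at $S$ and $T$, is at most
$$
\varepsilon\{v(R')+2k\operatorname{diam}K+c\rho+o(1)\}. \tag{A.8}
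$$
The same approximation shows that $\mathbb P(\bar s\ge1\mid\mathcal F_S)$ has a positive lower bound. Episodes therefore do not accumulate in finite time, and the strategy is admissible.

**Step 5: The loss in a stage.** Condition on $\mathcal F_{t_0}$. Let $t_1$ be the end of the stage, scheduled or interrupted, and put $D:=1\wedge\sup_{[t_0,t_1)}|X_t-y'|$. Lemma B.3 gives
$$
\mathbb E\operatorname{Var}N^{[\rho_y\sqrt\varepsilon]}\le\sqrt\varepsilon\,\mathsf T(c\rho+o(1)).
$$
By (2.2), (2.3) and the Lipschitz property of the reflection map,
$$
\mathbb ED\le c\sqrt{\varepsilon\mathsf T}+O(\varepsilon),\qquad \mathbb ED^2=O(\varepsilon).
$$

Write $\Lambda(y):=\Lambda(y,\pi^*(y))$. The functions $\Lambda$ and $\pi^*$ are bounded and Lipschitz on each side of $\ell$. Moreover, $\Lambda(y')^\top(\pi^*(X_t)-\pi^*(y'))\ge0$. Hence (3.2) gives
$$
g(X_t,\pi_t)\le\Lambda(y')^\top(\pi_t-\pi^*(y'))+O(\varepsilon+D^2).
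$$
Also $U'(X_t)\le U'(y')+cD$. We have $\mathbb E[D\operatorname{Var}\zeta]=o(1)$, because $\operatorname{Var}\zeta$ has one of finitely many integrable laws.

If another stage follows, its opening trade has size at most $cD+c\rho\sqrt\varepsilon\,\mathsf T_0$. Its expected size is thus at most $\sqrt\varepsilon\,\mathsf T(c\rho+o(1))$. Including this trade, the expected loss of the stage is at most
$$
\varepsilon^{3/2}\,\mathsf T\,\{f(y')+c\rho+o(1)\}. \tag{A.9}
$$

**Step 6: Summation.** The trade at time $0$ costs $O(\varepsilon)$. Since $\mathcal E\le1/\delta$, (B.5) shows that the discounted number of episodes is $O(\varepsilon^{-1/2})$. Each episode interrupts at most one stage. The terms (A.9) belonging to interrupted stages therefore total $O(\varepsilon)$.

A completed stage lasts $\varepsilon\mathsf T$, and $|f(X_t)-f(y')|=O(D)$ throughout it. The discounted terms (A.9) thus total at most
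$$
\sqrt\varepsilon\Big\{\mathbb E\int_{\text{stages}}e^{-\delta t}f(X_t)\,dt+c\rho+o(1)\Big\}.
$$
Together with (A.8), this shows that $\mathcal E=O(\sqrt\varepsilon)$. During stages above $\ell$, we have $\bar\pi_t=\pi^\star$. Lemma B.2(iii) and (B.5) now give
$$
\limsup_{\varepsilon\downarrow0}\frac{\mathcal E}{\sqrt\varepsilon}\le\frac{v(R')+2k\operatorname{diam}K}R\,\mathcal G(x)+F_{f,\vartheta}(x)+c\rho .
$$

Let $\rho\downarrow0$, $R\uparrow R'$ and $\vartheta\downarrow\Theta$. Since $\gamma^*$ is upper semicontinuous, we can also let $f$ decrease pointwise to $\gamma^*$. Variation of constants in (4.5) shows that $F_{f,\vartheta}$ converges to $F_{\gamma^*,\Theta}$. Hence, for every $R'>0$,
$$
\limsup_{\varepsilon\downarrow0}\frac{U_\varepsilon(x,\pi)-U(x)}{\sqrt\varepsilon}\le\frac{v(R')+2k\operatorname{diam}K}{R'}\,\mathcal G(x)+F_{\gamma^*,\Theta}(x). \tag{A.10}
$$

### A.5 Completion of the Proofs of Theorems 4.1 and 4.3

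By (A.10), controls that are optimal up to $o(\sqrt\varepsilon)$ have $\mathcal E=O(\sqrt\varepsilon)$. Apply (A.4) to them, let $R\downarrow R'$, and take the supremum over $R'$. This gives
$$
\liminf_{\varepsilon\downarrow0}\big(\mathcal E/\sqrt\varepsilon-\mathcal D_\varepsilon\big)\ge\Phi(x).
$$
Since $\mathcal G(x)>0$, comparison with (A.10) proves Theorem 4.1(1). Letting $R'\to\infty$ in (A.10) proves Theorem 4.3(1).

It also follows that $\mathcal D_\varepsilon\to0$. Because $K_+$ is finite, on $\{X_t>\ell\}$ we have
$$
\operatorname{dist}(\pi_t,K_+^{\rm sel})\le|\pi_t-\bar\pi_t|+c\{\gamma(\ell+,\bar\pi_t)-\Theta\,\omega(\bar\pi_t)\}.
$$
Together with Lemma B.1 and (3.3), this proves Theorem 4.3(2).

For (3), repeat Appendix A.3 with $g\,dt+u\,dC^U$ in place of $dM$, for a fixed $u>0$. This multiplies the variation terms in (3.4) and (3.5) by $u$. By Brownian scaling, $\Gamma$, $\gamma$ and $\Theta$, and hence $\Phi$, are multiplied by $\sqrt u$.

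Let $(E_1,E_2)$ be a limit point of the two parts of $\mathcal E/\sqrt\varepsilon$. Then $E_1+uE_2\ge\sqrt u\,\Phi(x)$ for all $u>0$, with equality at $u=1$. Differentiating there gives $E_1=E_2=\Phi(x)/2$. ∎

## Appendix B. Growth, Occupation and Counting Estimates

This appendix collects the five lemmas used above.

**Lemma B.1.** *For $x\neq\ell$ and $\pi\in K$,*
$$
\varphi(x)\operatorname{dist}(\pi,K_x)^2\le c\,g(x,\pi).
$$
*Moreover, if $\bar\pi\in K_x$ and $|\pi-\bar\pi|\le\rho$ with $\rho$ small, then $\Lambda(x,\bar\pi)^\top(\pi-\bar\pi)\le(1+c\rho)g(x,\pi)$.*

*Proof.* If $x<\ell$ or $\bar r<1$, both claims follow from (3.2). Otherwise $K$ is a polytope, and by (F5) we may take $x=\ell+$. The concave function $g(\ell+,\cdot)$ has finitely many zeros, so they are vertices.

Let $\bar\pi$ be such a zero and $e$ another vertex. Then $\Lambda^\top(e-\bar\pi)>0$. For $\bar r>1$ this follows from strict concavity. For $\bar r=1$ it holds because otherwise the whole segment from $\bar\pi$ to $e$ would consist of zeros.

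Hence $|\pi-\bar\pi|\le c\Lambda^\top(\pi-\bar\pi)$ on $K$. Near $\bar\pi$, both claims now follow from (3.2). Away from $K_+$, the first follows by compactness. ∎

**Lemma B.2.** (i) *Let $F$ be bounded, with bounded Lipschitz derivative and $F'(0)=0$. If $F'\ge0$ or $|F'|\le cU'$, then every admissible control satisfies*
$$
F(x)=-\mathbb E\int_{[0,\infty)} e^{-\delta t}\{\mathcal A^{\pi_t}F(X_t)\,dt+dC^F_t\}. \tag{B.1}
$$
(ii) *For $\rho\le1$, the expected discounted time spent in $O_\rho:=[0,\rho]\cup[\ell-\rho,\ell+\rho]$ is at most $c\rho$.*

(iii) *If $\mathcal E\to0$, then for bounded Borel $f$ and $\vartheta\in\mathbb R$,*
$$
\mathbb E\int_0^\infty e^{-\delta t}\big\{\mathbf 1_{\{X_t<\ell\}}f(X_t)+\mathbf 1_{\{X_t>\ell\}}\vartheta\,\omega(\bar\pi_t)\varphi(X_t)\big\}dt\longrightarrow F_{f,\vartheta}(x). \tag{B.2}
$$

*Proof.* (i) Itô's formula holds for functions with Lipschitz derivative [Pro05, Chapter IV, Theorem 71]. Since $|a|$ is bounded below, the occupation formula shows that $X$ spends no time in Lebesgue-null sets. The reflection term vanishes because $F'(0)=0$.

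If $F'\ge0$, let the time horizon tend to infinity by monotone convergence. The case $F=U$ gives (3.3), and it provides the domination needed when $|F'|\le cU'$.

(ii) Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $[0,\ell+1]$. Apply (i) with $F(0)=0$ and $F'(y)=\chi(y)\operatorname{Leb}(O_\rho\cap[0,y])$. This function satisfies $\mathcal A^\pi F\ge\mathbf 1_{O_\rho}/c-c\rho$, which gives the claim.

(iii) Let $F=F_{f,\vartheta}$. For $y>\ell$ and $\bar\pi\in K_+$, direct differentiation gives $\mathcal A^{\bar\pi}F(y)=-\vartheta\,\omega(\bar\pi)\varphi(y)$. The expression in braces in (B.2) is therefore $-\mathcal A^{\bar\pi_t}F(X_t)$.

Cutting $F$ off smoothly at a large level changes $F$, $F'$ and $F''$ by a uniformly small amount. So it suffices to treat $F$ with compact support. Then $|F'|\le cU'$ by (F1). Lemma B.1 gives $|\mathcal A^{\pi_t}F-\mathcal A^{\bar\pi_t}F|\le c\sqrt{g(X_t,\pi_t)}$. By (B.1) and (3.3), the error is $O(\mathcal E+\sqrt{\mathcal E})$. ∎

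**Lemma B.3.** *Let $N$ be a continuous Itô process started at $0$, with bounded drift $m_t$ and bounded diffusion coefficient $\Sigma_t$. Let $N^{[h]}$ be the piecewise constant process, started at $0$, that jumps to $N$ whenever $|N-N^{[h]}|$ reaches $h$. For every stopping time $\tau$,*
$$
\mathbb E\operatorname{Var}_{(0,\tau]}N^{[h]}\le c\,\mathbb E\int_0^\tau\Big(\frac{|\Sigma_t|^2}h+|m_t|\Big)dt .
$$

*Proof.* Each reset lowers $|N-N^{[h]}|^2$ by $h^2$. Between resets, the drift of this nonnegative process is at most $|\Sigma_t|^2+2h|m_t|$. Taking expectations bounds the number of resets, and each reset has Euclidean size $h$. ∎

**Lemma B.4.** (i) *For all $R,\rho>0$, problem (3.4) has a control of cost at most $v(R)+\rho$ with the following properties. It is a non-anticipating function of $W^0$. It takes finitely many values, all in $\operatorname{int}K$. It changes only at finitely many deterministic dates, and not after $\tau_R$.*

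(ii) *If $Q\subset\mathcal T(\bar\pi)$ is compact, then $\pi'+sQ\subset\operatorname{int}K$ for all small $s>0$, uniformly over $\pi'\in K$ near $\bar\pi$.*

(iii) *In (3.5), it suffices to use cycles adapted to $W$. We have $\gamma\le c\varphi$, and $\gamma^*$ is upper semicontinuous on $[0,\ell]$.*

*Proof.* (i) Sample a nearly optimal control on a fine, long, finite grid, and freeze it after $\tau_R$. Its variation does not increase, and its running cost converges by dominated convergence. Round its values to a fine finite subset of $\operatorname{int}K$.

The resulting problem has finitely many dates and actions. Backward induction gives an optimal rule whose decisions before $\tau_R$ depend only on the current value of $W^0$ and the previous action.

(ii) The open sets $s^{-1}(\operatorname{int}K-\bar\pi)$ increase to $\mathcal T(\bar\pi)$ as $s\downarrow0$. Hence $\bar\pi+s_0Q\subset\operatorname{int}K$ for some $s_0>0$. This persists for $\pi'$ near $\bar\pi$, and by convexity for all $s\in(0,s_0]$.

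(iii) Replace $\zeta_s$ by its conditional expectation given the whole path of $W$. The result is adapted, because future Brownian increments are independent of the past. Its expected variation is no larger, and its expected running cost is the same. The new cycle stays in the convex hull of the original compact set.

The cycle from Appendix A.2(1), with $h=\mathsf T=1$ and $z_0=2\varrho^{-1}(\pi_\circ-\bar\pi)$, gives $\gamma\le c\varphi$.

Finally, let $Z$ be a cycle at $y$, and put $N:=\{\Sigma(\pi^*(y'))-\Sigma(\pi^*(y))\}W$. By (ii), for small $\rho$ and $y'$ near $y$, the process $Z+N-N^{[\rho]}$ becomes a cycle at $y'$ after a final jump. By Lemma B.3, the upper limit of its cost as $y'\to y$ exceeds the cost of $Z$ by at most $c\rho(1+1/\mathsf T)$. Let $\rho\downarrow0$.

These arguments use $\mathbb E\operatorname{Var}\zeta<\infty$. For $y>0$ this follows from finite cost. At $y=0$, where $U'=0$, small rescaled copies of the cycle above have integrable variation and attain the infimum $0$ in the limit. ∎

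For the last lemma, fix $R>0$. A *system of episodes* is a sequence of stopping times $0=T_0\le S_1\le T_1\le S_2\le\cdots$ such that $X-\ell$ keeps a strict sign on each $[T_{i-1},S_i)$, and $|X-\ell|<R\sqrt\varepsilon$ on each $[S_i,T_i)$. Whenever the times are finite, we also require
$$
|X_{S_i}-\ell|\le2c_0\varepsilon,\qquad \big||X_{T_i}-\ell|-R\sqrt\varepsilon\big|\le2c_0\varepsilon .
$$

For an episode $[S,T]$ with $S<\infty$, let $t(\cdot)$ be the inverse of the clock $t\mapsto\varepsilon^{-1}\int_S^t|a(\pi_u)|^2du$. Define $\bar s$ by $t(\bar s)=T$, and put
$$
W^0_s:=-\frac1{\sqrt\varepsilon}\int_S^{t(s)}a(\pi_u)^\top dW_u,\qquad Y_s:=\frac{X_{t(s)}-\ell}{\sqrt\varepsilon},\qquad V_s:=\operatorname{Var}_{(S,t(s)]}\eta .
$$
By Lévy's characterization, $W^0$ is a Brownian motion in the filtration $(\mathcal F_{t(s)})$.

**Lemma B.5.** *For small $\varepsilon$, we have $\mathbb E[\bar s^2\mid\mathcal F_S]\le c$. For $s\le\bar s$,*
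$$
|Y_s-W^0_s|\le c\sqrt\varepsilon\,(1+s+V_s), \tag{B.3}
$$
$$
M_{t(s)}-M_S=\varepsilon\Big\{\int_0^sG(Y_u,\pi_{t(u)})\,du+kV_s+O(\sqrt\varepsilon)(s+V_s)\Big\}. \tag{B.4}
$$
*Moreover,*
$$
R\sqrt\varepsilon\;\mathbb E\sum_{i\ge1}e^{-\delta S_i}=\mathcal G(x)+O(\mathcal E+\sqrt\varepsilon). \tag{B.5}
$$

*Proof.* Estimates (B.3) and (B.4) follow from (2.2), (2.3), and the Lipschitz continuity of $U'$ and of $g$ on each side of $\ell$.

Costs only increase $X$, so $Y_{s+1}-Y_s\ge W^0_{s+1}-W^0_s-c\sqrt\varepsilon$. In each unit of time, the episode therefore ends with a conditional probability that is bounded below. This gives the moment bound, and hence $\mathbb E[T-S\mid\mathcal F_S]\le c\varepsilon$.

Put $\mathsf N_J:=\mathbb E\sum_{i\le J}e^{-\delta S_i}$, and decompose the increments of $e^{-\delta t}\mathcal G(X_t)$ up to $T_J$ as follows.

* On each side of $\ell$, the function $\mathcal G$ is affine in $U$, and $|\mathcal A^\pi\mathcal G|\le cg$. The intervals between episodes contribute $O(\mathcal E)$ in expectation.
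* The jumps at time $0$ and at the times $S_i$ contribute $O(\varepsilon(1+\mathsf N_J))$.
* The function $\mathcal G(y)+|y-\ell|$ has a Lipschitz derivative near $\ell$, because $\mathcal G'(\ell-)-\mathcal G'(\ell+)=2$. Its discounted increments over the episodes contribute $O(\varepsilon\mathsf N_J+\mathcal E)$.

It follows that
$$
\begin{aligned}
\mathcal G(x)-\mathbb E\big[e^{-\delta T_J}\mathcal G(X_{T_J})\big]
={}&\mathbb E\sum_{i\le J}\big\{e^{-\delta T_i}|X_{T_i}-\ell|-e^{-\delta S_i}|X_{S_i}-\ell|\big\}\\
&+O(\mathcal E+\varepsilon+\varepsilon\mathsf N_J).
\end{aligned}
$$
Since $\mathsf N_J-1\le\mathbb E\sum_{i\le J}e^{-\delta T_i}\le\mathsf N_J$, the sum on the right is $(R\sqrt\varepsilon+O(\varepsilon))\mathsf N_J+O(\sqrt\varepsilon)$. Thus $\mathsf N_J$ is bounded in $J$, which implies $T_J\to\infty$. Letting $J\to\infty$ proves (B.5). ∎
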